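\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\povmset}{\mathfrak{M}}
\newcommand{\POVM}{\mathcal{M}}
\newcommand{\Hs}{\mathbf{H}}
\newcommand{\Cs}{\mathbf{C}}
\newcommand{\Qs}{\mathbf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\outp}[2]{|#1\rangle\!\rangle\langle\!\langle #2|}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\hsnorm}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\tracenorm}[1]{\|#1\|_{1}}
\newcommand{\mnorm}[1]{\|#1\|_{\povmset}}

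\title{A square-root law for rounds of adaptivity in high-accuracy\\ quantum state testing with restricted measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many copies and how many rounds of measurements are needed to test whether a $d$-dimensional state equals a known state $\rho_0$ or is $\eps$-far from it in trace norm, when each copy is measured separately with a measurement from a prescribed set. For every such set we define a Gaussian width $\gamma$ of its measurement information channels. Suppose that $\rho_0$ has smallest eigenvalue $\lambda>0$ and $\eps\le c\lambda/d^3$. Then two rounds and $O(\log^4 d/(\gamma\eps^2))$ copies suffice, and every $r$-round tester needs $\Omega\bigl(1/(\gamma\eps^2\min\{\sqrt r,d^{1/4}\})\bigr)$ copies. In this regime $\gamma$ therefore determines the copy complexity, up to polylogarithmic factors, for any number of rounds between two and $\mathrm{polylog}\,d$.

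The dependence on $r$ is optimal. We construct a measurement set for which mixedness testing takes $\Theta\bigl(d^2/(\eps^2\min\{\sqrt r,d^{1/4}\})\bigr)$ copies for all $r\ge2$ and $\eps\le c/d$. Thus an optimal tester can need a number of rounds that is exponential in the number of qubits. Some accuracy condition is necessary for the general law: at constant $\eps$, there is a measurement set for which $r+1$ rounds beat $r$ rounds by a power of $d$, for every fixed $r$.
\end{abstract}

\tableofcontents

\section{Introduction}

In quantum state certification we receive $n$ copies of an unknown state $\rho\in\mathbb{C}^{d\times d}$ and the description of a target $\rho_0$. We must decide between $\rho=\rho_0$ and $\tracenorm{\rho-\rho_0}>\eps$. The case $\rho_0=\eye/d$ is \emph{mixedness testing}. With joint measurements on all copies, the worst-case copy complexity is $\Theta(d/\eps^2)$~\cite{OW15,BOW19}. With arbitrary measurements on one copy at a time it is $\Theta(d^{3/2}/\eps^2)$, whether or not they are chosen adaptively~\cite{BCL20,CLO22,CHLL22}.

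A device can usually perform only some set $\povmset$ of measurements. Liu and Acharya~\cite{LA24} asked how the copy complexity depends on this restriction, and in particular when it is sublinear in the number $d^2$ of parameters. They introduced the \emph{measurement information channel} (MIC) and used its norms to prove lower bounds for non-adaptive schemes under any restriction.

Their bounds do not cover adaptive schemes, whose main practical cost they identify as latency. An adaptive tester has to wait for outcomes before it can configure its next measurements. The natural measure of this cost is the number of \emph{rounds}, which leads to the question of this paper.

\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering Under a given restriction, how many copies does an adaptive tester need,\\ and how does the answer depend on the number of rounds?}}
\end{center}

At high accuracy we give a formula for the two-round complexity of every restriction, up to logarithmic factors. We also determine, up to the same factors, the largest saving that any number of further rounds can provide.

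\subsection{Problem setup}

A measurement is a POVM $\POVM=\{M_x\}_x$ with finitely many nonzero elements. On the state $\rho$ it returns $x$ with probability $\mathbf p_{\rho}(x)=\Tr[\rho M_x]$. A \emph{restriction} is a nonempty set $\povmset$ of POVMs on $\mathbb{C}^d$. It may be infinite and need not have any symmetry.

An \emph{$r$-round scheme} has a random seed and proceeds in at most $r$ rounds. At the start of a round it chooses a number of fresh copies, and a POVM from $\povmset$ for each of them. These choices may depend on the seed and on the outcomes of earlier rounds. The scheme uses at most $n$ copies in every execution. It must accept $\rho_0$, and reject each state with $\tracenorm{\rho-\rho_0}>\eps$, with probability at least $2/3$.

We write $n_r=n_r(\povmset,\rho_0,\eps)$ for the least such $n$. Thus $n_1$ is the randomized non-adaptive complexity and $n_\infty$ is the fully adaptive complexity. Repetitions can run in parallel, so reducing the error probability costs no rounds. The letters $c,C$ denote positive universal constants that may change from line to line.

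\subsection{Prior results}

For mixedness testing, \cite{LA24} proved $n_1=\Omega\bigl(d^2/(\eps^2\sup_{\POVM}\hsnorm{\mathcal H_\POVM})\bigr)$, where $\mathcal H_\POVM$ is the MIC. They showed that this is tight for the set of all $k$-outcome measurements. Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY26} recently developed a lower bound framework for adaptive schemes and nearly resolved mixedness testing with single-qubit measurements.

For classical distributions under local information constraints, Acharya, Canonne, Liu, Sun and Tyagi~\cite{ACLST22} proved an adaptive lower bound in terms of the geometric mean of the operator and trace norms of an information matrix. They gave a family of \emph{leaky-query} channels for which a constant number of rounds beats one round by a polynomial factor. They also gave a family for which their general bound is loose.

In these works, matching algorithms are found for particular restrictions. We know of no earlier adaptive bound that is matched for every restriction, and of no earlier restriction under which certification benefits polynomially from a growing number of rounds.

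\subsection{New results}

Let $\V$ be the real space of traceless Hermitian $d\times d$ matrices, with inner product $\ip AB=\Tr[AB]$ and norm $|A|=\hsnorm A$. Its dimension is $D=d^2-1$. We write $\outp AB$ for the operator $X\mapsto\ip BX A$ on $\V$. For a positive semidefinite operator $Q$ on $\V$, let $G_Q$ be a centered Gaussian vector with covariance $Q$.

Fix a full-rank target $\rho_0$. Let $\overline M_x$ be the traceless part of $M_x$, and put
\[
H_\POVM=\sum_x\frac{\outp{\overline M_x}{\overline M_x}}{\Tr[\rho_0M_x]},
\qquad\text{so that}\qquad
\ip{\Delta}{H_\POVM\Delta}=\chi^2(\mathbf p_{\rho_0+\Delta}\,\|\,\mathbf p_{\rho_0}).
\]
For $\rho_0=\eye/d$, this is $d$ times the restriction of the MIC to $\V$.

\begin{definition}\label{def:width}
Let $\Hs$ be the closed convex hull of $\{H_\POVM:\POVM\in\povmset\}$, and let $\Cs$ be the convex hull of $\{\outp\Delta\Delta:\Delta\in\V,\ \tracenorm\Delta=1\}$. Define
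\[
\mnorm X=\max_{H\in\Hs}\sqrt{\ip X{HX}},\qquad
w(\Sigma)=\max_{H\in\Hs}\E\mnorm{\Sigma G_H},\qquad
\gamma=\min_{\Sigma\in\Cs}w(\Sigma).
\]
We call $\gamma=\gamma(\povmset,\rho_0)$ the \emph{width} of the restriction.
\end{definition}

\paragraph{Every restriction.} The width does not depend on $\eps$ or $n$, and it depends on the measurements only through their information channels.

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $\povmset$ be any restriction, and let $\rho_0$ have smallest eigenvalue $\lambda>0$. For $0<\eps\le c\lambda/d^3$ and $2\le r\le\infty$,
\[
\frac{c}{\gamma\,\eps^2\,\min\{\sqrt r,\,d^{1/4}\}}\ \le\ n_r\ \le\ n_2\ \le\ \frac{C\log^4d}{\gamma\,\eps^2}.
\]
If $\gamma=0$, then no tester exists.
\end{theorem}

For $N$ qubits and $\eps$ in this range, the theorem gives the copy complexity up to $\mathrm{poly}(N)$ factors whenever $2\le r\le\mathrm{poly}(N)$. It also shows that $r$ rounds can be compressed to two at a cost of $O(\sqrt r\log^4d)$ times as many copies. An unlimited number of rounds can be compressed at a cost of $O(d^{1/4}\log^4d)$.

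\paragraph{The law is tight.} Both $\sqrt r$ and $d^{1/4}$ are attained, by a single restriction.

\begin{theorem}\label{thm:hierarchy}
Let $d$ and $L$ be powers of two, with $d$ sufficiently large and $\log_2d\le L\le\sqrt d$. There is a finite restriction under which mixedness testing has
\[
n_r=\Theta\!\left(\frac{d^2}{\eps^2\sqrt{\min\{r,L\}}}\right)
\]
for all $2\le r\le\infty$ and $0<\eps\le c\min\{1,d/L^4\}$.
\end{theorem}

Taking $L\asymp\sqrt d$ matches the dependence on $r$ in Theorem~\ref{thm:main} over the whole range of $r$. Taking $L\asymp d^{1/4}$ allows constant $\eps$. In that case $O(d^{15/8})$ copies suffice adaptively, while every tester with $\mathrm{poly}(N)$ rounds needs $d^2/\mathrm{poly}(N)$ copies. So a restriction can admit a polynomially sublinear tester and yet require exponentially many rounds of every such tester.

\paragraph{Constant accuracy.} The general law fails without an accuracy condition.

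\begin{theorem}\label{thm:constant}
There is a constant $\eps_0>0$ and, for every sufficiently large $d$, a restriction with the following property. For each fixed $r\ge1$, mixedness testing at accuracy $\eps_0$ has $n_r=\Theta_r\bigl(d^{\,6+1/(4r)}\bigr)$ as $d\to\infty$.
\end{theorem}

The exponent $6$ comes from a normalization in the construction. The content of the theorem is that every additional round saves a power of $d$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
Restriction & Two rounds & $2\le r\le\sqrt d$ rounds & Unlimited rounds\\ \hline
All POVMs \cite{BCL20,CLO22,CHLL22} & $\Theta\bigl(\frac{d^{3/2}}{\eps^2}\bigr)$ & $\Theta\bigl(\frac{d^{3/2}}{\eps^2}\bigr)$ & $\Theta\bigl(\frac{d^{3/2}}{\eps^2}\bigr)$\\ \hline
Arbitrary (Theorem~\ref{thm:main}) & $\tilde\Theta\bigl(\frac1{\gamma\eps^2}\bigr)$ & $\Omega\bigl(\frac1{\gamma\eps^2\sqrt r}\bigr)$ & $\Omega\bigl(\frac1{\gamma\eps^2d^{1/4}}\bigr)$\\ \hline
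Theorem~\ref{thm:hierarchy}, $L\asymp\sqrt d$ & $\Theta\bigl(\frac{d^2}{\eps^2}\bigr)$ & $\Theta\bigl(\frac{d^2}{\eps^2\sqrt r}\bigr)$ & $\Theta\bigl(\frac{d^{7/4}}{\eps^2}\bigr)$\\ \hline
\end{tabular}
\caption{Copy complexity of mixedness testing for $\eps\le c/d^4$. The tilde hides a factor $\log^4d$.}
\end{table}

\subsection{Related work}

\paragraph{Adaptivity in quantum inference.} Seyfried, Sen and Tomamichel~\cite{SST26} study adaptivity for testing in fidelity. Goldar, Qin, Zhu, Gong and Wakin~\cite{GQZGW26} obtain an exponential advantage from one round of feedback in a learning task. The hierarchy in~\cite{FF26} concerns feed-forward between the qubits of a single copy, whereas our rounds are between batches of copies.

\paragraph{Classical inference.} The chi-square contraction method of Acharya, Canonne and Tyagi~\cite{ACT20} underlies the MIC framework. Edmonds, Nikolov and Ullman~\cite{ENU20} characterize non-interactive locally private estimation of linear queries by a factorization norm. Theorem~\ref{thm:main} has a similar aim. Canonne and Gur~\cite{CG18} prove a round hierarchy in property testing by designing the property. Here the property is fixed and only the measurements vary.

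\paragraph{Borrowed ideas.} We control adaptive divergences through posterior means, following~\cite{ACLST22}, and we use Gaussian priors, following~\cite{CHLL22}. Our tree construction extends the leaky-query example of~\cite{ACLST22}. The gap that it exploits is of the same kind as that between sequential and ordinary Rademacher complexity~\cite{RST15}. The Gaussian approximation in Lemma~\ref{lem:transfer} smooths a value function, as in Krylov's proof of Peng's central limit theorem~\cite{Kry20}. Theorem~\ref{thm:constant} uses the geometric growth of overlap with a planted vector, which Simchowitz, El Alaoui and Recht~\cite{SAR18} established for matrix-vector queries.

\paragraph{Organization.} Section~\ref{sec:tech} explains the ideas and Section~\ref{sec:prelim} collects tools. Section~\ref{sec:width} proves properties of the width. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two halves of Theorem~\ref{thm:main}. Sections~\ref{sec:tree} and~\ref{sec:constant} prove Theorems~\ref{thm:hierarchy} and~\ref{thm:constant}.

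\section{Our techniques}\label{sec:tech}

This section is informal. The proofs do not depend on it.

\subsection{From information channels to a Gaussian width}

Suppose that $\Delta=\rho-\rho_0$ is drawn from a Gaussian prior with covariance $\Sigma$. After $n$ measurements with average channel $H$, the posterior mean looks like $\sqrt n\,\Sigma G_H$. The best next measurement gains divergence $n\mnorm{\Sigma G_H}^2$ per copy. A second round of $n$ copies therefore succeeds when $n\,w(\Sigma)$ reaches a constant. Minimizing over $\Sigma$ chooses the least favorable directions and weights for the perturbation.

Earlier bounds arise as estimates of $w$ at an isotropic $\Sigma$. Forcing the second measurement to repeat the first gives the Hilbert--Schmidt norm in~\cite{LA24}. Replacing $\mnorm\cdot$ by a Euclidean upper bound gives the geometric mean in~\cite{ACLST22}.

To turn the width into a tester, we face the problem that the best second measurement is a nonlinear function of the first outcomes. Its behavior at $\rho_0$ says little about its behavior at another state. Pisier's $K$-convexity theorem lets us replace this function by a linear one, with a logarithmic loss. The signal is then a quadratic form in $\Delta$, and a minimax argument makes it large for every $\Delta$.

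\subsection{The limits of further rounds}

With $r$ rounds, the posterior mean is a sum of $r$ pieces, each of size about $w\sqrt{n/r}$. The triangle inequality gives $w\sqrt{rn}$, which is the factor $\sqrt r$.

The ceiling $d^{1/4}$ needs a different argument. We compare every channel with one reference channel of maximum determinant. The part that greatly exceeds the reference has low rank, and a Euclidean estimate controls it. The remaining part accumulates slowly in every direction. We show by a coupling that feedback for this part can be delayed to the end of one of $\sqrt d$ epochs, at a cost that is paid only at the beginning and the end of the process.

\subsection{A tree of measurements}

To make the triangle inequality tight, we place a lossy random measurement at each vertex of a tree of depth $L$. The signs of its empirical errors select an outgoing edge. A two-outcome measurement checks all the signs along a path at once. An adaptive tester can follow its data down the tree, so that the contributions of the levels add up. A tester that commits to many levels in advance leaves the part of the tree that it has measured as soon as it follows its data.

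\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian vectors and concentration}

Throughout, $g$ is a standard Gaussian vector. We use the following standard facts about a seminorm $\psi$ on a Euclidean space.

\begin{fact}\label{fact:gauss}
The quantity $\E\psi(G_Q)$ is increasing in $Q$. The function $\psi$ is Lipschitz with constant $\sqrt{\pi/2}\,\E\psi(g)$. Consequently, if $\psi\ne0$, then for all $s>0$,
\[
\Pr[\psi(g)>(1+s)\E\psi(g)]\le e^{-s^2/\pi},\qquad
\Pr[\psi(g)>\tfrac12\E\psi(g)]\ge\tfrac1{12}.
\]
\end{fact}

The last bound follows from the Poincar\'e and Paley--Zygmund inequalities. We also use four published results.

\begin{theorem}[Cotype of the trace norm \cite{TJ74}]\label{thm:cotype}
For matrices $X_i$ and independent standard Gaussians $g_i$, we have $\E\tracenorm{\sum_ig_iX_i}\ge c\,(\sum_i\tracenorm{X_i}^2)^{1/2}$.
\end{theorem}

\begin{theorem}[$K$-convexity {\cite[Chapter 2]{Pis89}}]\label{thm:pisier}
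Let $a(g)$ be a measurable function with values in the unit ball of a $D$-dimensional normed space. Define a linear map by $Ay=\E[a(g)\ip gy]$. Then $\E\|Ag\|\le C\log(2D)$.
\end{theorem}

\begin{theorem}[Generic chaining {\cite[Chapter 2]{Tal14}}]\label{thm:chaining}
Let $\zeta_i$ be independent centered random vectors whose sum has covariance $Q$. Let $\mathcal T$ be a finite set with $|\ip a{\zeta_i}|\le\beta$ for all $a\in\mathcal T$ and all $i$. Then
\[
\E\max_{a\in\mathcal T}\Bigl|\sum_i\ip a{\zeta_i}\Bigr|\le C\Bigl(\E\max_{a\in\mathcal T}|\ip a{G_Q}|+\beta\log(2|\mathcal T|)\Bigr).
\]
\end{theorem}

This form combines Bernstein's inequality, chaining with two distances, and the majorizing measure theorem. The $\gamma_1$ functional is bounded by the diameter times the logarithm of the cardinality.

\begin{theorem}[Haar concentration \cite{MM13}]\label{thm:haar}
Let $F$ be $\ell$-Lipschitz in Hilbert--Schmidt norm on the $d\times d$ unitaries. For Haar-random $U$, the variable $F(U)-\E F(U)$ is subgaussian with variance proxy $C\ell^2/d$.
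\end{theorem}

\subsection{Two reductions}

The \emph{transcript} of a scheme consists of its seed and its outcomes.

\begin{lemma}\label{lem:stop}
Let $\mathbf P_0$ be the law of the transcript under $\rho_0$, and $\mathbf P$ its law when the state is drawn from a prior. Let $\chi_t^2$ be the chi-square divergence of the conditional law of outcome $t$, given the past, under $\mathbf P$ from that under $\mathbf P_0$. For every $a>0$,
\[
d_{\mathrm{TV}}(\mathbf P,\mathbf P_0)\le a+\mathbf P\Bigl[\sum_t\chi_t^2>a^2\Bigr].
\]
\end{lemma}

\begin{proof}
The past determines $\chi_t^2$, so we can stop just before the sum would exceed $a^2$. By the chain rule, the stopped transcripts have KL divergence at most $a^2$. By Pinsker's inequality their total variation distance is at most $a$. For an event $E$, splitting on whether we stopped early gives $\mathbf P[E]-\mathbf P_0[E]\le a+\mathbf P[\text{early stop}]$.
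\end{proof}

\begin{lemma}\label{lem:scale}
Fix a norm $\|\cdot\|$ on $\V$ and constants $q_0<q_1$. Suppose that an $r$-round scheme with $n$ copies rejects $\rho_0$ with probability at most $q_0$, and rejects every state with $\eps<\|\rho-\rho_0\|\le2\eps$ with probability at least $q_1$. Then $r$ rounds and $O(n)$ copies suffice to test against all states with $\|\rho-\rho_0\|>\eps$.
\end{lemma}

\begin{proof}
To simulate a measurement on $\rho_0+2^{-j}(\rho-\rho_0)$, use a real copy with probability $2^{-j}$, and otherwise sample from the known outcome distribution of $\rho_0$. For each $j\ge0$, run $O(j+1)$ simulated instances in parallel to obtain error at most $2^{-j}/100$. Reject if the test for some $j$ rejects.

Every alternative is scaled into the required range by some $j$, and only finitely many $j$ are needed. The expected number of copies is $O(n)\sum_j(j+1)2^{-j}=O(n)$. By Markov's inequality, aborting at $100$ times this bound adds at most $1/100$ to the error.
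\end{proof}

\section{Properties of the width}\label{sec:width}

For $\Sigma\succeq0$ and $H\in\Hs$, write
\[
\widetilde H=\Sigma^{1/2}H\Sigma^{1/2},\qquad
\Phi(x)=\mnorm{\Sigma^{1/2}x}=\max_{H\in\Hs}|\widetilde H^{1/2}x|.
\]
Then $w(\Sigma)=\max_H\E\Phi(G_{\widetilde H})$.

\begin{lemma}\label{lem:whiten}
Let $w=w(\Sigma)$. For all $H\in\Hs$ and $x\in\V$,
\[
\hsnorm{\widetilde H}\le2w,\qquad \Tr\widetilde H\le2wd,\qquad \Phi(x)\le\sqrt{2w}\,|x|.
\]
\end{lemma}

\begin{proof}
Let $s_i$ be the eigenvalues of $\widetilde H\neq0$. By Cauchy--Schwarz,
\[
w\ge\E|\widetilde Hg|\ge\frac{\E\sum_is_i^2|g_i|}{(\sum_is_i^2)^{1/2}}=\sqrt{2/\pi}\,\hsnorm{\widetilde H}.
\]
The other two bounds follow from $D\le d^2$ and $\opnorm{\widetilde H}\le\hsnorm{\widetilde H}$.
\end{proof}

\begin{lemma}\label{lem:floor}
There is $H_0\in\Hs$ with $H_0\succeq\gamma\,\mathrm{Id}$.
\end{lemma}

\begin{proof}
Take $\Sigma\succeq0$ with trace one, and let $h=\max_H\Tr[\Sigma H]$. Then $\Phi(x)\le\sqrt h\,|x|$ and $\E|G_{\widetilde H}|\le\sqrt h$, so $w(\Sigma)\le h$. The unit eigenvectors of $\Sigma$ have trace norm at least one. Hence $\Sigma=s\Sigma'$ with $\Sigma'\in\Cs$ and $s\ge1$, which gives $h\ge\gamma$. The minimax theorem now provides one $H_0$ with $\Tr[\Sigma H_0]\ge\gamma$ for all such $\Sigma$.
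\end{proof}

Suppose that $\gamma>0$. Then $\mnorm\cdot$ is a norm, and we denote its dual by $\|\cdot\|_*$. We have
\begin{equation}\label{eq:dual}
\|a\|_*\le1\quad\Longleftrightarrow\quad\outp aa\preceq H\ \text{ for some }H\in\Hs.
\end{equation}
Indeed, the set on the right is compact and convex, and its support function is $\mnorm\cdot$.

The next lemma converts the width into a short list of linear rules for choosing a second measurement.

\begin{lemma}\label{lem:linear}
Suppose that $\gamma>0$. There are at most $d^4$ triples $(\pi_k,H_k,A_k)$, where $\pi$ is a probability vector, $H_k\in\Hs$, and $A_k$ is a linear operator on $\V$, such that $\E\|A_kg\|_*\le C\log d$ and
\[
\sum_k\pi_k\ip{\Delta}{A_kH_k^{1/2}\Delta}\ge\gamma\tracenorm\Delta^2\qquad\text{for all }\Delta\in\V.
\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the compact set of operators $AH^{1/2}$ with $H\in\Hs$ and $\E\|Ag\|_*\le C\log(2D)$, where $C$ is the constant in Theorem~\ref{thm:pisier}.

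Given $\Sigma\in\Cs$, choose $H$ attaining $w(\Sigma)$. Choose $a(g)$ measurably in the dual unit ball so that $\ip{a(g)}{\Sigma H^{1/2}g}=\mnorm{\Sigma H^{1/2}g}$. Let $A$ be its linear part, as in Theorem~\ref{thm:pisier}. Then $AH^{1/2}\in\mathcal B$ and
\[
\Tr[\Sigma AH^{1/2}]=\E\ip{a(g)}{\Sigma H^{1/2}g}=w(\Sigma)\ge\gamma.
\]
By the minimax theorem, some $B$ in the convex hull of $\mathcal B$ has $\Tr[\Sigma B]\ge\gamma$ for all $\Sigma\in\Cs$. Carath\'eodory's theorem writes $B$ as a mixture of at most $D^2+1\le d^4$ elements of $\mathcal B$.
\end{proof}

\section{Lower bound framework for adaptive schemes}\label{sec:lower}

\subsection{Relating testing to the score}

For an outcome $x$ of $\POVM$, let $f=\overline M_x/\Tr[\rho_0M_x]$. For $\Delta\in\V$, let $\kappa(\Delta)=\opnorm{\rho_0^{-1/2}\Delta\rho_0^{-1/2}}$. Then
\begin{equation}\label{eq:f}
\mathbf p_{\rho_0+\Delta}(x)=\mathbf p_{\rho_0}(x)(1+\ip f\Delta),\qquad
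|f|\le1/\lambda,\qquad |\ip f\Delta|\le\kappa(\Delta)\le|\Delta|/\lambda.
\end{equation}
Let $f_t$ be this vector for the $t$-th outcome of a scheme. When $\kappa(\Delta)\le1/2$, define the \emph{score}
\[
S_\Delta=\sum_t\frac{f_t}{1+\ip{f_t}\Delta}.
\]
Under the state $\rho_0+\Delta$, the $t$-th summand has conditional mean $\sum_x\overline M_x=0$. Its conditional covariance is determined by $\Delta$ and the $t$-th POVM $\POVM_t$, and it is at most $2H_{\POVM_t}$.

\begin{lemma}\label{lem:score}
Suppose that $\E\tracenorm{G_\Sigma}\ge2\eps$ and $\E\kappa(G_\Sigma)\le1/400$. Let $h=\max_{H\in\Hs}\opnorm{\widetilde H}$. Every adaptive tester with $n$ copies and error at most $1/100$ satisfies
\[
\sqrt n\,\Bigl(\sup_{\kappa(\Delta)\le1/2}\E_{\rho_0+\Delta}\mnorm{\Sigma S_\Delta}+\sqrt h\Bigr)\ge c.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard Gaussian density on $\V$, and define the cutoff
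\[
\tau(z)=\min\bigl\{1,\ (2-4\kappa(\Sigma^{1/2}z))_+\bigr\}.
\]
Draw $z$ with density proportional to $\tau\varphi$, and put $\Delta=\Sigma^{1/2}z$. Then $\rho_0+\Delta$ is always a state. Markov's inequality gives $\Pr[\tau(g)<1]\le1/100$. By Fact~\ref{fact:gauss}, $\tau$ is $1$-Lipschitz, and $\tracenorm\Delta>\eps$ has prior probability at least $1/12-1/100$. The guarantee of the tester therefore gives $d_{\mathrm{TV}}(\mathbf P,\mathbf P_0)\ge0.06$.

Let $m_t$ be the posterior mean of $\Delta$ after $t$ outcomes. By linearity of Born's rule, the next outcome is distributed as if the state were $\rho_0+m_t$. Hence $\chi_{t+1}^2\le\mnorm{m_t}^2$. The process $\mnorm{m_t}$ is a submartingale under $\mathbf P$. Lemma~\ref{lem:stop} with $a=0.03$ and Doob's inequality give
\[
0.03\le\mathbf P\bigl[\max_t\mnorm{m_t}>0.03/\sqrt n\bigr]\le\frac{\sqrt n\,\E\mnorm{m_n}}{0.03}.
\]

It remains to bound $m_n$. Fix the seed, and let $P_z(y)$ be the probability of an outcome sequence $y$. Gaussian integration by parts gives $\int z\,\tau P_z(y)\varphi=\int\nabla(\tau P_z(y))\varphi$. Since $\nabla\log P_z(y)=\Sigma^{1/2}S_\Delta$, this reads
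\[
m_n=\E\Bigl[\Sigma S_\Delta+\Sigma^{1/2}\frac{\nabla\tau(z)}{\tau(z)}\ \Big|\ \text{transcript}\Bigr].
\]
Apply Jensen's inequality. The second term contributes at most $2\sqrt h$, because $\mnorm{\Sigma^{1/2}x}\le\sqrt h\,|x|$ and the prior expectation of $|\nabla\tau|/\tau$ is at most $1/0.99$.
\end{proof}

\subsection{Gaussian sums with adaptively chosen covariances}

Fix $\Sigma$ with $w=w(\Sigma)>0$. Consider the compact convex set
\[
\Qs=\{Q:\ 0\preceq Q\preceq2\widetilde H\text{ for some }H\in\Hs\}.
\]
By Fact~\ref{fact:gauss} and Lemma~\ref{lem:whiten}, every $Q\in\Qs$ satisfies
\begin{equation}\label{eq:Q}
\E\Phi(G_Q)\le\sqrt2\,w,\qquad\hsnorm Q\le4w,\qquad\Tr Q\le4wd.
\end{equation}
An \emph{$r$-round sum} is a sum of at most $n$ martingale differences whose conditional covariances $Q_t$ lie in $\Qs$ and are chosen in at most $r$ consecutive batches. The length and the covariances of a batch are fixed when it starts. Put $\omega=\min\{\sqrt r,d^{1/4}\}$.

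\begin{lemma}\label{lem:gaussian}
If $X$ is an $r$-round sum with conditionally Gaussian increments, then $\E\Phi(X)\le C\omega w\sqrt n$.
\end{lemma}

\begin{proof}
Given the past, a batch of length $k_j$ contributes a Gaussian vector with covariance in $k_j\Qs$. By the triangle inequality,
\[
\E\Phi(X)\le\E\sum_jw\sqrt{2k_j}\le w\sqrt{2rn}.
\]
We may assume $r\le n$, so this finishes the case $n\le\sqrt d$. From now on let $n>\sqrt d$. We prove the bound $Cd^{1/4}w\sqrt n$ with no limit on the number of rounds.

\emph{Splitting the covariances.} Work in the span of the ranges of the elements of $\Qs$. Let $Q_*$ maximize the determinant on this space over $\Qs$. As in optimal design~\cite{KW60}, first-order optimality gives $\Tr[Q_*^{-1}Q]\le D$ for all $Q\in\Qs$. Split the spectrum of $Q_*^{-1/2}Q_tQ_*^{-1/2}$ at the value $d$. This writes $Q_t=Q_t'+Q_t''$, with both parts in $\Qs$, where
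\[
Q_t'\preceq d\,Q_*,\qquad\operatorname{rank}Q_t''\le d.
\]
Generate each increment as a sum of two conditionally independent Gaussians with these covariances, so that $X=X'+X''$.

\emph{The low-rank part.} By~\eqref{eq:Q} and the rank bound, $\Tr Q_t''\le4w\sqrt d$. Martingale differences are orthogonal, so
\[
\E\Phi(X'')\le\sqrt{2w}\,\bigl(4wn\sqrt d\bigr)^{1/2}\le3d^{1/4}w\sqrt n.
\]

\emph{The dominated part.} Divide time into $J\le\lceil\sqrt d\rceil$ epochs of length at most $\ell=\lceil n/\sqrt d\rceil$. Let $X_j$ be the contribution of epoch $j$ to $X'$, and let $\Gamma_j$ be the sum of $Q_t'$ over that epoch. Then
\[
\Gamma_j\in\ell\Qs,\qquad\Gamma_j\preceq\Gamma:=\ell d\,Q_*.
\]
Given the history through epoch $j$, draw independent centered Gaussians $R_j$ and $Y_j$ with covariances $\Gamma-\Gamma_j$ and $\Gamma_j$. Here the history refers to the original process only. Two observations drive the argument.
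\begin{enumerate}
\item $X_j+R_j$ has law $\mathcal N(0,\Gamma)$, independently of the history before epoch $j$. This holds because $\exp(\ip u{X_j}-\frac12\ip u{\Gamma_ju})$ has conditional mean one for every $u$.
\item $Y_j+R_j$ has law $\mathcal N(0,\Gamma)$, independently of the history through epoch $j$.
\end{enumerate}

We can therefore couple consecutive epochs so that $X_{j+1}+R_{j+1}=Y_j+R_j$. To do so, generate epoch $j+1$ and $R_{j+1}$ from their conditional law given the preceding history and this value of $X_{j+1}+R_{j+1}$. Then draw $Y_{j+1}$ afresh. By the two observations, this preserves the joint law of the history through epoch $j+1$, $R_{j+1}$ and $Y_{j+1}$.

Under this coupling the sum telescopes:
\[
X'=(X_1+R_1)-(Y_J+R_J)+\sum_{j=1}^JY_j.
\]
By~\eqref{eq:Q} and $\ell\le2n/\sqrt d$,
\[
\E\Phi(X')\le2w\sqrt{2\ell d}+Jw\sqrt{2\ell}\le Cd^{1/4}w\sqrt n.\qedhere
\]
\end{proof}

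Small increments behave like Gaussian ones. We prove the following statement in Appendix~\ref{app:transfer}.

\begin{lemma}\label{lem:transfer}
If $X$ is an $r$-round sum whose increments have Euclidean norm at most $b$, then
\[
\E\Phi(X)\le C\omega w\sqrt n+C\sqrt w\,(1+bd^3nw).
\]
\end{lemma}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

Let $\Sigma_*=\sum_i\pi_i\outp{\Delta_i}{\Delta_i}$ attain $\gamma$, where $\tracenorm{\Delta_i}=1$. The vector $G_{\Sigma_*}$ has the law of $\sum_i\sqrt{\pi_i}g_i\Delta_i$. By Theorem~\ref{thm:cotype}, there is a constant $C_1$ such that $\Sigma=C_1^2\eps^2\Sigma_*$ satisfies $\E\tracenorm{G_\Sigma}\ge2\eps$. Since $\Tr\Sigma_*\le1$, we also have $\E\kappa(G_\Sigma)\le C_1\eps/\lambda\le1/400$. The width of this prior is $w=C_1^2\eps^2\gamma$.

Amplify a given $r$-round tester to error $1/100$, and let $n$ be its number of copies. Lemma~\ref{lem:score} applies, with $h\le2w$. If $w=0$, its left side vanishes by Lemma~\ref{lem:whiten}, so no tester exists. If $nw>1$ we are done. Assume therefore that $0<nw\le1$.

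For each $\Delta$ with $\kappa(\Delta)\le1/2$, the vector $\Sigma^{1/2}S_\Delta$ is an $r$-round sum. By~\eqref{eq:f}, its increments have norm at most $2C_1\eps/\lambda\le d^{-3}$. Lemmas~\ref{lem:score} and~\ref{lem:transfer} give
\[
\omega\,nw+\sqrt{nw}\ge c.
\]
Since $\omega\ge1$, it follows that $nw\ge c/\omega$, as claimed.\qed

\section{Algorithm with two rounds}\label{sec:upper}

Assume $\gamma>0$. The width is continuous under Hausdorff convergence of $\Hs$, so some finite subset of $\povmset$ has width at least $\gamma/2$. We may thus assume that $\povmset$ is finite. Each $H\in\Hs$ is then the average channel of a randomly chosen measurement. By Lemma~\ref{lem:scale}, it suffices to treat $\Delta=0$ and $\eps<\tracenorm\Delta\le2\eps$.

\subsection{Gaussian observations}

A \emph{Gaussian observation} is a vector $B\Delta+g$, where $B$ is a linear map of our choice. Its \emph{information} is $B^\top B$. A batch of independent observations has \emph{cost at most $T$} if its total information is at most $TH$ for some $H\in\Hs$. The next lemma is proved in Appendix~\ref{app:simulate}.

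\begin{lemma}\label{lem:simulate}
Let $T\ge1/(\gamma\eps^2)$ be an integer, and suppose that $\tracenorm\Delta\le2\eps\le\lambda/4$. One round of measurements on $4T$ copies simulates any batch of cost at most $T$, with total variation error $O(\eps d^2/\lambda)$.
\end{lemma}

\subsection{The algorithm}

Take the triples from Lemma~\ref{lem:linear}, and set
\[
J=\lfloor4\log_2d\rfloor+1,\qquad\theta_1=C\log^{3/2}d,\qquad\theta_2=C\log^{1/2}d,\qquad T=\frac{2J\theta_1\theta_2}{\gamma\eps^2}.
\]
The signal may come from a few triples or be spread over many. We cover all cases by subsampling at geometric rates, following Levin's work investment strategy~\cite{Gol17}.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: certification with two rounds of Gaussian observations.}
\begin{enumerate}
\item For each $k$ and each $0\le j<J$, independently with probability $2^{-j}$, start a trial with budget $t=2^j\pi_kT$. Accept at once if the budgets add up to more than $100JT$.
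\item \emph{First round.} In each trial, observe $Y=\sqrt t\,H_k^{1/2}\Delta+g$ and compute $a=A_kY$. Reject if $\|a\|_*>\theta_1$ in some trial.
\item \emph{Second round.} In each trial, observe the scalar $Z=\sqrt t\,\ip a\Delta/\theta_1+g'$. Reject if $Z>\theta_2$ in some trial. Otherwise accept.
\end{enumerate}}}
\end{center}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The expected total budget is $JT$, so the first step accepts with probability at most $1/100$. Otherwise each round has cost at most $100JT$. For the second round this follows from~\eqref{eq:dual}.

If $\Delta=0$, then $a=A_kg$ and $Z=g'$. There are at most $Jd^4$ trials. By Fact~\ref{fact:gauss} and a union bound, the rejection probability is at most $1/100$ when the constants in $\theta_1$ and $\theta_2$ are large enough.

Now let $\tracenorm\Delta>\eps$, and put $x_k=\pi_k\ip\Delta{A_kH_k^{1/2}\Delta}$. Their sum is at least $\gamma\eps^2$. Sort the positive $x_k$ in decreasing order and group them into blocks of sizes $1,2,4,\dots$. Some block has sum at least $\gamma\eps^2/J$. Hence there are $j<J$ and $2^j$ indices $k$ with
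\[
x_k\ge\frac{\gamma\eps^2}{2^jJ}.
\]
With probability at least $1/2$, one of these indices starts a trial at level $j$. Unless the algorithm has already stopped, this trial observes
\[
Z=\frac{2^jTx_k}{\theta_1}+\frac{\sqrt t\,\ip{A_kg}\Delta}{\theta_1}+g'.
\]
The first term is at least $2\theta_2$. The other two are independent and symmetric, so both are nonnegative with probability at least $1/4$. The algorithm therefore rejects with probability at least $1/8-1/100$.

By Lemma~\ref{lem:simulate}, each round can be simulated with error at most $1/100$ using $O(JT)=O(\log^4d/(\gamma\eps^2))$ copies. Rounding to integers is harmless, since $\gamma\le\lambda^{-2}$ by Lemma~\ref{lem:floor} and~\eqref{eq:f}. The simulated rejection probabilities are at most $0.03$ and at least $0.09$. Lemma~\ref{lem:scale} completes the proof.
\end{proof}

\section{A restriction that needs many rounds}\label{sec:tree}

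This section proves Theorem~\ref{thm:hierarchy}. Here $\rho_0=\eye/d$.

\subsection{The construction}

Set $R=L^2$ and $B=d^{50}$. A \emph{path} of length $0\le j\le L$ is a sequence
\[
p=(b_1,u_1,\dots,b_j,u_j),\qquad b_l\in[B],\quad u_l\in\{-1,1\}^R.
\]
Its \emph{vertices} are $v_l=(b_1,u_1,\dots,u_{l-1},b_l)$ for $1\le l\le j$. Thus a vertex records the whole route that leads to it. Since $L\ge\log_2d$, there are at most $e^{CL^3}$ paths.

Fix orthogonal projections $\Pi_1,\dots,\Pi_R$ of rank $d/R$ that sum to $\eye$. Assign a unitary $U_v$ to each vertex, and define
\[
\Pi_{v,i}=U_v\Pi_iU_v^\dagger,\qquad
O_v(u)=\sum_{i=1}^Ru(i)\Bigl(\Pi_{v,i}-\frac\eye R\Bigr),\qquad
A_p=\frac1{\sqrt L}\sum_{l=1}^jO_{v_l}(u_l).
\]
A path is \emph{admissible} if $\opnorm{A_{p'}}\le C_0$ for each of its prefixes $p'$, including itself. The restriction contains two kinds of measurements.
\begin{description}
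\item[Probes.] For each vertex $v$, the POVM with elements $\Pi_{v,i}/L$ for $i\in[R]$, and $(1-1/L)\eye$. This is a projective measurement whose result is erased with probability $1-1/L$.
\item[Checks.] For each admissible path $p$, the two-outcome POVM $\{(\eye\pm A_p/C_0)/2\}$.
\end{description}

Let $P_v$ be the orthogonal projection of $\V$ onto the span of the matrices $\Pi_{v,i}-\eye/R$. A probe has channel $(d/L)P_v$, with operator norm $d/L$ and trace at most $dL$. A check has channel $\outp{A_p}{A_p}/C_0^2$, with trace at most $d$. Hence
\begin{equation}\label{eq:treenorm}
\mnorm X\le\sqrt{d/L}\,|X|+F(X),\qquad
F(X):=\max_{p\text{ admissible}}\frac{|\ip{A_p}X|}{C_0}\le\sqrt d\,|X|.
\end{equation}

Independent Haar-random unitaries have the following properties with positive probability. The proof is in Appendix~\ref{app:tree}.

\begin{lemma}\label{lem:tree}
For a suitable constant $C_0$ and all large $d$, the unitaries can be chosen so that the following hold.
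\begin{enumerate}
\item[(i)] A uniformly random path of length $L$ is admissible with probability at least $1-1/d$.
\item[(ii)] Let $p$ be a path of length less than $L$, and let $\Delta\in\V$. For uniform $(b,i)\in[B]\times[R]$, the variable $\delta=\Tr[\Delta\Pi_{(p,b),i}]$ satisfies
\[
\E\delta^2\ge c\,\frac{|\Delta|^2}{dR},\qquad\E\delta^4\le C\,\frac{|\Delta|^4}{(dR)^2}.
\]
\item[(iii)] For every $Q\succeq0$ on $\V$,
\[
\E F(G_Q)\le C\sqrt{dL\,\opnorm Q}+C\sqrt{L^3\Tr Q/d}.
\]
\end{enumerate}
\end{lemma}

Part (iii) is the main point. It holds for all $Q$ simultaneously, including covariances designed with full knowledge of the tree.

\subsection{The lower bound}

Take $\Sigma=\sigma^2\,\mathrm{Id}$ with $\sigma=C\eps/d^{3/2}$. The standard Gaussian in $\V$ is a traceless GUE matrix, so $\E\opnorm g\le C\sqrt d$ and $\E\tracenorm g\ge cd^{3/2}$. For $\eps\le c$, Lemma~\ref{lem:score} therefore applies, with $h\le\sigma^2d$. It gives
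\begin{equation}\label{eq:treescore}
\frac{\eps^2\sqrt n}{d^3}\,\sup_\Delta\E\mnorm{S_\Delta}+\frac{\eps\sqrt n}d\ge c.
\end{equation}
Orthogonality of martingale differences gives $\E|S_\Delta|^2\le2ndL$. By~\eqref{eq:treenorm}, every adaptive scheme satisfies
\[
\E\mnorm{S_\Delta}\le Cd\sqrt{nL}.
\]

For $r\le L$ we can do better. The first term of~\eqref{eq:treenorm} contributes at most $d\sqrt{2n}$. To bound the term $F$, condition on the past and consider a round with $k$ copies. Its checks contribute at most $\sqrt d\cdot\sqrt{2kd}$ in expectation.

Its probes contribute a sum of independent centered vectors $\zeta_t$, whose total covariance satisfies
\[
\opnorm Q\le2kd/L,\qquad\Tr Q\le2kdL.
\]
For a probe outcome, $f$ is either $0$ or $R\Pi_{v,i}-\eye$. Thus $|\ip{A_p}{\zeta_t}|/C_0\le2d$ for admissible $p$. By Theorem~\ref{thm:chaining}, Lemma~\ref{lem:tree}(iii), and $L^2\le d$,
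\[
\E F\Bigl(\sum_t\zeta_t\Bigr)\le C\bigl(d\sqrt k+L^2\sqrt k+dL^3\bigr)\le Cd\bigl(\sqrt k+L^3\bigr).
\]
Summing over the rounds gives $\E\mnorm{S_\Delta}\le Cd(\sqrt{rn}+L^4)$.

Substitute these bounds into~\eqref{eq:treescore} and use $\eps L^4\le d$. With $x=n\eps^2/d^2$, we obtain
\[
x\sqrt{\min\{r,L\}}+\sqrt x\ge c.
\]
This is the lower bound of Theorem~\ref{thm:hierarchy}.

\subsection{The algorithm}

Since $\tracenorm\Delta\le\sqrt d\,|\Delta|$, Lemma~\ref{lem:scale} lets us assume that $\Delta=0$ or $\eps<\sqrt d\,|\Delta|\le2\eps$. Let $s=\min\{r-1,L\}$ and $n=\lceil Kd^2/(\eps^2\sqrt s)\rceil$. The constants $K_0$ and $K$ are fixed below.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 2: following the tree.} Start with the empty path $p$.
\begin{enumerate}
\item Repeat the following for $s$ rounds. Choose $b\in[B]$ uniformly. Apply the probe at $(p,b)$ to $\mathrm{Poi}(n/s)$ copies, and let $N_i$ count outcome $i$. Draw independent $N_i'\sim\mathrm{Poi}(\mu)$, where $\mu=n/(sLR)$. Set $u(i)=\operatorname{sign}(N_i-N_i')$, breaking ties by fair coins. Append $(b,u)$ to $p$.
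\item Reject if $p$ is not admissible. Otherwise apply its check to $n$ copies, and reject exactly when the average of the $\pm1$ outcomes exceeds $K_0/\sqrt n$.
\end{enumerate}}}
\end{center}

If $\Delta=0$, the path is uniformly random and the check outcomes are fair signs. The rejection probability is at most $1/d+K_0^{-2}$.

Now consider the alternative, and write $\delta_{l,i}=\Tr[\Delta\Pi_{v_l,i}]$. Call $(l,i)$ \emph{good} if $|\delta_{l,i}|\ge\delta_*:=c\eps/(dL)$. By Lemma~\ref{lem:tree}(ii) and the Paley--Zygmund inequality, the expected fraction of good pairs is at least a constant $q>0$. With probability at least $q/2$, there are at least $qsR/2$ good pairs.

Given $v_l$, the counts $N_i\sim\mathrm{Poi}(\mu(1+R\delta_{l,i}))$ are independent. The conditional mean $\bar u_{l,i}$ of $u_l(i)$ is increasing in $\delta_{l,i}$ and vanishes at zero. In particular $\delta_{l,i}\bar u_{l,i}\ge0$. At $\delta_{l,i}=\pm\delta_*$, the mean of $N_i-N_i'$ divided by its standard deviation has magnitude of order
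\[
\sqrt\mu\,R\delta_*\asymp\eta:=\frac{\sqrt K}{s^{3/4}L^{1/2}}.
\]
We have $\eta\le1$ for large $d$, since $L\ge\log_2d$. The Berry--Esseen error for this difference of Poisson variables is $O(\mu^{-1/2})$. Because $\eps\le d/L^4$ and $s\le L$, this error is $O(\eta/K)$. For large $K$, monotonicity therefore gives $|\bar u_{l,i}|\ge c\eta$ for every good pair.

It follows that, with probability at least $q/2$,
\[
\sum_{l,i}\delta_{l,i}\bar u_{l,i}\ge c\,sR\,\delta_*\eta\ge c\sqrt{KL}\,s^{1/4}\,\frac\eps d.
\]
The fluctuations $\sum_i\delta_{l,i}(u_l(i)-\bar u_{l,i})$ are martingale differences. By conditional independence and Lemma~\ref{lem:tree}(ii), their sum has variance at most $\E\sum_{l,i}\delta_{l,i}^2\le Cs\eps^2/d^2$. By Chebyshev's inequality, with probability at least $q/2-O(1/K)$,
\[
\ip{A_p}\Delta=\frac1{\sqrt L}\sum_{l,i}\delta_{l,i}u_l(i)\ge c\sqrt K\,s^{1/4}\frac\eps d\ge\frac{cK}{\sqrt n}.
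\]

Choose $K_0$ with $K_0^{-2}\le q/20$, and then choose $K$ large. On the event above, either $p$ is inadmissible or its check rejects with probability at least $1-K_0^{-2}$. The rejection probabilities under the two hypotheses are thus separated by a constant. The expected number of copies is at most $2n$, and aborting at a sufficiently large multiple of $n$ preserves the separation. Lemma~\ref{lem:scale} completes the proof of Theorem~\ref{thm:hierarchy}.\qed

\section{A strict hierarchy at constant accuracy}\label{sec:constant}

This section proves Theorem~\ref{thm:constant}. At constant accuracy, positivity of the state can force every hard alternative to contain a spike. Successive rounds can then amplify the spike by power iteration.

\subsection{The construction}

Let $m=\lfloor c\sqrt d\rfloor$. Apply the Dvoretzky--Milman theorem~\cite[Chapter 4]{Pis89} to the operator norm on traceless Hermitian matrices of size $d-m$. This norm is $1$-Lipschitz and has Gaussian mean of order $\sqrt d$. The theorem gives a subspace of dimension $\Omega(d)$ on which $\opnorm W\le C|W|/\sqrt d$.

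Since $\tracenorm W\ge|W|^2/\opnorm W$, there is a linear map $\Lambda$ from traceless real symmetric $m\times m$ matrices into this subspace such that
\[
\opnorm{\Lambda(X)}\le|X|,\qquad\tracenorm{\Lambda(X)}\ge2\eps_0d\,|X|,
\]
where $\eps_0>0$ is a constant. Define
\[
\Delta(X)=\frac1d\bigl(mX\oplus\Lambda(X)\bigr),
\]
and let $\mathcal S\subset\V$ be the range of this map. Then $2\eps_0|X|\le\tracenorm{\Delta(X)}\le2|X|$.

The restriction contains the following measurements.
\begin{itemize}
\item For each $W$ in a fixed orthonormal basis of $\mathcal S^\perp\subset\V$, the POVM $\{(\eye\pm W)/2\}$.
\item For each unit vector $p\in\R^m$, the POVM $\POVM_p$ with the $2m$ elements
\[
\frac1{2m}\Bigl(\eye\pm d^{-2}\bigl((pe_i^\top+e_ip^\top)\oplus0\bigr)\Bigr),\qquad i\in[m].
\]
\end{itemize}
For a state $\eye/d+\Delta$, let $Y$ be $d/m$ times the real part of the upper left $m\times m$ block of $\Delta$. Outcome $(i,\pm)$ of $\POVM_p$ has probability $(1\pm\alpha(Yp)_i)/(2m)$, where $\alpha=2m/d^3$.

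We measure the number of copies by $t=n\alpha^2/m$, so that $n=d^6t/(4m)$. It suffices to show that $t=\Theta_r(m^{1+1/(2r)})$ is necessary and sufficient. In the next two subsections, constants may depend on $r$.

\subsection{The algorithm}

In the first round, spend $O(d^4)$ copies on each basis element of $\mathcal S^\perp$. These $O(d^6)$ copies estimate the component of $\Delta$ in $\mathcal S^\perp$ to Euclidean error $1/(3d)$ with probability $0.99$. Reject if the estimate has norm greater than $1/(2d)$.

It remains to handle alternatives $\Delta=\Delta(X)+E$ with $|E|\le1/d$. For large $d$ they satisfy $|X|\ge\eps_0/3$ and $|Y-X|\le1/m$. In particular $\Tr Y\le1$. Positivity of the state gives $Y\succeq-\eye/m$, so $\tracenorm Y\le3$. Hence $Y$ has a unit eigenvector $v$ whose eigenvalue has magnitude at least $|Y|^2/3\ge c$.

Choose $p_1$ uniformly on the sphere, so that $|\ip v{p_1}|\ge c/\sqrt m$ with probability $0.99$. In round $j$, apply $\POVM_{p_j}$ to $n$ copies and test the outcomes for uniformity. The $\ell_2$ tester of~\cite[Lemma 2.3]{DK16} detects distance $\delta$ from the uniform distribution on $2m$ symbols with $O(m^{-1/2}\delta^{-2})$ samples. Here $\delta^2=\alpha^2|Yp_j|^2/(2m^2)$. So, with error $1/(100r)$, the test accepts the null and rejects when
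\begin{equation}\label{eq:detect}
t\,|Yp_j|^2\ge C\sqrt m.
\end{equation}

From the same outcomes $(i_l,s_l)$, form $\hat y=\frac m{\alpha n}\sum_ls_le_{i_l}$. Put $p_{j+1}=\hat y/|\hat y|$, with an arbitrary choice if $\hat y=0$. We have
\[
\E\hat y=Yp_j,\qquad\E|\hat y-Yp_j|^2\le m/t,\qquad\E\ip v{\hat y-Yp_j}^2\le1/t.
\]
Take $t\asymp C'm^{1+1/(2r)}$, so that $t/m\to\infty$. Suppose that~\eqref{eq:detect} fails in round $j$ and $|\ip v{p_j}|\ge c/\sqrt m$. Except with probability $1/(100r)$, Chebyshev's inequality gives $|\hat y|\le C\sqrt{m/t}$ and $|\ip v{\hat y}|\ge c|\ip v{p_j}|$. Therefore
\[
\ip v{p_{j+1}}^2\ge c\,\frac tm\,\ip v{p_j}^2.
\]
If this happens in each of the first $r-1$ rounds, then $t|Yp_r|^2\ge c\,(t/m)^r$. For large $C'$, condition~\eqref{eq:detect} then holds in round $r$. The total number of copies is $O(d^6)+rn=O_r(d^{6+1/(4r)})$.

\subsection{The lower bound}

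Draw $v$ uniformly from the unit sphere of $\R^m$, and use the state $\eye/d+\Delta(vv^\top-\eye/m)$. Both of its blocks are positive semidefinite, and its distance from $\eye/d$ exceeds $\eps_0$. Measurements of the first kind give fair signs, so we ignore them. Consider an $r$-round tester with $n$ copies. We may assume $t\ge m$.

Let $\nu_i$ be the posterior law of $v$ after $i$ outcomes, and let $K_i$ be its KL divergence from the prior. For a unit vector $q$, the prior satisfies $\E e^{m\ip qv^2/4}\le2$. The variational formula for KL divergence gives
\begin{equation}\label{eq:overlap}
\E_{\nu_i}\ip qv^2\le C(1+K_i)/m\qquad\text{for all unit }q.
\end{equation}

Let $p_i$ be the setting for copy $i$, and let $I_j$ be the mutual information between $v$ and the transcript of the first $j$ rounds. Define
\[
T_j=\frac tn\sum_{i\text{ in round }j}\Bigl(\E_{\nu_{i-1}}\ip{p_i}v^2+\frac1m\Bigr).
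\]
Given $v$, an outcome has chi-square divergence $(t/n)|v\ip v{p_i}-p_i/m|^2$ from uniform. Hence $I_j-I_{j-1}\le2\E T_j$. The settings of a round are fixed when it starts, so~\eqref{eq:overlap} gives $\E T_j\le C(t/m)(1+I_{j-1})$. By induction,
\[
1+I_r+\sum_j\E T_j\le C(t/m)^r.
\]

For the mixture over $v$, Cauchy--Schwarz and~\eqref{eq:overlap} give
\[
\chi_i^2=\frac tn\Bigl|\E_{\nu_{i-1}}[v\ip v{p_i}]-\frac{p_i}m\Bigr|^2
\le\frac{C(1+K_{i-1})}m\cdot\frac tn\Bigl(\E_{\nu_{i-1}}\ip{p_i}v^2+\frac1m\Bigr).
\]
The process $K_i$ is a nonnegative submartingale with final mean $I_r$. By the inequalities of Doob and Markov, with probability at least $0.98$,
\[
\sum_i\chi_i^2\le\frac{C(1+\max_iK_i)}m\sum_jT_j\le\frac{C(t/m)^{2r}}m.
\]
The tester requires total variation distance at least $1/3$. Lemma~\ref{lem:stop} therefore forces $(t/m)^{2r}\ge cm$. This proves Theorem~\ref{thm:constant}.\qed

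\subsection{Remarks}

\paragraph{What the width does not determine.} For more than $\mathrm{polylog}\,d$ rounds, Theorem~\ref{thm:main} places $n_r$ in an interval. Both ends occur, up to logarithmic factors: the upper end for the set of all POVMs, and the lower end for the restriction in Theorem~\ref{thm:hierarchy}. We do not give a formula for the position of a given restriction within this interval.

\paragraph{Accuracy and efficiency.} We have not optimized the threshold $\lambda/d^3$ or the factor $\log^4d$. Theorem~\ref{thm:constant} shows only that the threshold cannot be replaced by its constant $\eps_0$. All results concern copies and rounds. We make no claim that $\gamma$ can be computed efficiently, or that the measurements in our two constructions have small circuits.

\appendix

\section{Proofs of the Gaussian approximations}

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

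A \emph{stage} $s$ records the numbers of increments and batches not yet committed, together with the list of covariances still pending in the current batch. Define functions $U_s$ on $\V$ by backward induction.
\begin{itemize}
\item At a terminal stage, $U_s=\Phi$.
\item If the next pending covariance is $Q$, and $s'$ is the stage after this increment, then $U_s(x)=\E U_{s'}(x+G_Q)$.
\item At the start of a batch, $U_s=\sup_{s'}U_{s'}$, over all allowed lists of covariances and the option to stop.
\end{itemize}
Every $U_s$ is $\sqrt{2w}$-Lipschitz. At the initial stage $s_0$, the value $U_{s_0}(0)$ is the supremum of $\E\Phi$ over Gaussian $r$-round sums. The uniform Lipschitz bound allows nearly optimal choices to be piecewise constant in $x$, so there is no measurability issue. Lemma~\ref{lem:gaussian} gives $U_{s_0}(0)\le C\omega w\sqrt n$.

Put $\widehat U_s(x)=\E U_s(x+g/d)$. Convolution preserves the equality in the second item. In the third item it preserves the inequality $\widehat U_{s'}\le\widehat U_s$. Differentiating once under the expectation and integrating by parts twice gives
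\[
|\partial_y^3\widehat U_s(x)|=d^2\,\bigl|\E\bigl[\partial_yU_s(x+g/d)\,(\ip gy^2-|y|^2)\bigr]\bigr|\le2\sqrt{2w}\,d^2|y|^3.
\]

Let $\xi$ be centered, with covariance $Q\in\Qs$ and $|\xi|\le b$. Then $\Tr Q\le b^2$, so $\E|\xi|^3+\E|G_Q|^3\le Cb\Tr Q$. The first two moments of $\xi$ and $G_Q$ agree. Taylor's theorem and~\eqref{eq:Q} therefore give
\[
\E\widehat U_{s'}(x+\xi)\le\E\widehat U_{s'}(x+G_Q)+C\sqrt w\,d^2b\Tr Q\le\widehat U_s(x)+Cw^{3/2}bd^3.
\]
Apply this conditionally at each increment of $X$. At the terminal stage $\widehat U_s\ge\Phi$ by Jensen's inequality. At the initial stage $\widehat U_{s_0}(0)\le U_{s_0}(0)+\sqrt{2w}$, because $\E|g|\le d$. Summing the at most $n$ error terms proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:simulate}}\label{app:simulate}

Let the batch have total information at most $TH$, and take $H_0$ from Lemma~\ref{lem:floor}. Measure $4T$ copies with independent random POVMs whose average channel is $H'=(H+H_0)/2$. Put $Q=4TH'$. Then
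\[
Q\succeq2TH,\qquad Q\succeq\eps^{-2}\,\mathrm{Id},\qquad\E\sum_if_i=Q\Delta.
\]

Let $\beta=2\eps/\lambda$ and $\zeta_i=Q^{-1/2}(f_i-\E f_i)$. By~\eqref{eq:f}, $|\zeta_i|\le\beta$, and the second moment of $f_i$ lies between $(1-\beta)H'$ and $(1+\beta)H'$. Moreover,
\[
\outp{H'\Delta}{H'\Delta}\preceq\ip\Delta{H'\Delta}H'\preceq\beta^2H'.
\]
So the covariance $\Gamma$ of $\sum_i\zeta_i$ satisfies $\opnorm{\Gamma-\mathrm{Id}}\le2\beta$.

Add independent Gaussian noise, and consider
\[
Y=Q^{-1/2}\sum_if_i+g=Q^{1/2}\Delta+\sum_i\zeta_i+g.
\]
For measurable $\phi$ with values in $[0,1]$, the function $x\mapsto\E\phi(x+g)$ has third derivative bounded by a universal constant in every unit direction. Replace the $\zeta_i$ one at a time by Gaussians with the same covariance. By Taylor's theorem, the total change in $\E\phi(Y)$ is at most $C\beta\Tr\Gamma\le C\beta D$. Replacing $\Gamma$ by $\mathrm{Id}$ costs a further $O(\beta\sqrt D)$, by Pinsker's inequality for Gaussians. Thus $Y/\sqrt2$ is within total variation distance $O(\eps d^2/\lambda)$ of a Gaussian observation with information $Q/2$.

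Finally, stack the desired observations as $B\Delta+g$. Since $B^\top B\preceq Q/2$, we have $B=W(Q/2)^{1/2}$ for a contraction $W$. Apply $W$ to $Y/\sqrt2$ and add independent Gaussian noise with covariance $\mathrm{Id}-WW^\top$. This gives the desired batch with the same total variation error.\qed

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Choose the $U_v$ independently from the Haar measure. We show that each property holds with probability at least $0.9$.

We have $\opnorm{O_v(u)}\le2$, $|O_v(u)|\le\sqrt d$, and $\E O_v(u)=0$. For a fixed Hermitian $X$, the function $U_v\mapsto\Tr[O_v(u)X]$ is $4|X|$-Lipschitz. By Theorem~\ref{thm:haar},
\begin{equation}\label{eq:subg}
\Tr[O_v(u)X]\ \text{ is centered and subgaussian with variance proxy }C|X|^2/d.
\end{equation}

\subsection{Most paths are admissible}

Fix a path $p$ and a unit vector $\psi\in\mathbb{C}^d$. By~\eqref{eq:subg} and independence, $\psi^\dagger A_p\psi$ has variance proxy $C/d$. A union bound over a $1/4$-net of size $9^{2d}$ gives $\Pr[\opnorm{A_p}>C_0]\le e^{-d}$ for a large constant $C_0$. The expected fraction of inadmissible paths of length $L$ is thus at most $Le^{-d}$. Markov's inequality proves (i).

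\subsection{Moments over the labels}

For a Haar-random projection $\Pi$ of rank $d/R$, \cite[Lemmas C.4 and C.5]{LA24} give
\[
\E\Tr[\Delta\Pi]^2=\frac{d(1-1/R)}{R(d^2-1)}|\Delta|^2,\qquad
\E\Tr[\Delta\Pi]^4\le C\frac{|\Delta|^4}{(dR)^2}.
\]
Fix a path $p$, and expand the two empirical moments in (ii) in orthonormal coordinates of $\Delta$. They have $D^2$ and $D^4$ coefficients, indexed by ordered tuples. Each coefficient is an average of $B$ independent variables bounded by $d^2$.

By Hoeffding's inequality, each coefficient is within $d^{-14}$ of its mean, except with probability $2e^{-d^{18}/2}$. This allows a union bound over all coefficients and all $e^{CL^3}$ paths. The resulting errors in the two moments are at most $d^{-12}|\Delta|^2$ and $d^{-10}|\Delta|^4$. Since $R\le d$, this proves (ii).

\subsection{The uniform Gaussian width bound}

Let $S=d^4$, and let $g_1,\dots,g_S$ be independent standard Gaussians in $\V$. Consider any sequence of paths $p_1,\dots,p_S$ with signs $\sigma_1,\dots,\sigma_S$. Call a vertex of $p_k$ \emph{new} if it lies on none of $p_1,\dots,p_{k-1}$, and \emph{old} otherwise. Split $\sigma_kA_{p_k}=A_k^{\mathrm{new}}+A_k^{\mathrm{old}}$ accordingly. We control the new parts using the randomness of the tree, and the old parts using the randomness of $g_k$.

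\paragraph{New vertices.} Define
\[
Z=\max\Bigl\|\sum_{k=1}^S\outp{A_k^{\mathrm{new}}}{g_k}\Bigr\|_{\mathrm{HS}},
\]
where the maximum is over all signed sequences of paths, admissible or not.

Fix the $g_k$, one such sequence, and an operator $W$ on $\V$ with $\hsnorm W=1$. In the sum $\sum_k\ip{A_k^{\mathrm{new}}}{Wg_k}$, each vertex occurs at most once. By~\eqref{eq:subg}, this sum is subgaussian with variance proxy
\[
\frac Cd\sum_k|Wg_k|^2\le\frac Cd\,\Xi,\qquad\Xi=\Bigl\|\sum_k\outp{g_k}{g_k}\Bigr\|_{\mathrm{op}}.
\]
Since $S\ge D$, the standard bound on the norm of a Gaussian matrix gives $\E\Xi\le CS$. There are at most $e^{CSL^3}$ signed sequences. The unit sphere of operators $W$ has a $1/2$-net of size $5^{D^2}\le e^{2S}$. The maximal inequality for subgaussian variables therefore gives
\[
\E Z\le C\sqrt{S/d}\cdot\sqrt{SL^3}=CS\sqrt{L^3/d}.
\]
By Markov's inequality, with probability at least $0.9$ over the unitaries,
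\begin{equation}\label{eq:Z}
\E_{g_1,\dots,g_S}Z\le CS\sqrt{L^3/d}.
\end{equation}

Fix unitaries satisfying~\eqref{eq:Z}, and now let $Q\succeq0$ be arbitrary. Put $X_k=Q^{1/2}g_k$. Choose an admissible path $p_k$ and a sign $\sigma_k$, as functions of $X_k$, so that $\ip{\sigma_kA_{p_k}}{X_k}=C_0F(X_k)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:new}
\frac1S\,\E\sum_k\ip{A_k^{\mathrm{new}}}{X_k}\le\frac{\sqrt{\Tr Q}\;\E Z}S\le C\sqrt{L^3\Tr Q/d}.
\end{equation}

\paragraph{Old vertices.} Condition on $g_1,\dots,g_{k-1}$. The set $\mathcal O$ of vertices on earlier paths is then fixed and has at most $SL$ elements, while $X_k$ still has law $\mathcal N(0,Q)$.

A vertex records all its ancestors, so the old vertices of $p_k$ form an initial segment. If this segment is nonempty, let $v\in\mathcal O$ be its last vertex. Let $p(v)$ be the admissible path obtained by deleting the last label of $v$. For some $u\in\{-1,1\}^R$,
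\[
A_k^{\mathrm{old}}=\sigma_k\bigl(A_{p(v)}+L^{-1/2}O_v(u)\bigr).
\]
Since $O_v(u)$ lies in the range of $P_v$,
\[
\ip{A_k^{\mathrm{old}}}{X_k}\le\max_{v\in\mathcal O}|\ip{A_{p(v)}}{X_k}|+\sqrt{d/L}\,\max_{v\in\mathcal O}|P_vX_k|.
\]
We have $|A_{p(v)}|\le C_0\sqrt d$, $\operatorname{rank}P_v\le L^2$, and $\log(SL)\le CL$. Gaussian concentration and a union bound over $\mathcal O$ give
\[
\E\ip{A_k^{\mathrm{old}}}{X_k}\le C\sqrt{dL\,\opnorm Q}+C\sqrt{d/L}\,\sqrt{(L^2+L)\opnorm Q}\le C\sqrt{dL\,\opnorm Q}.
\]
Average this bound over $k$ and add~\eqref{eq:new}. The left side becomes $C_0\,\E F(G_Q)$, which proves (iii).\qed

\end{document}
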